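# Differential games with unordered exit costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players control separate dynamics, each in a bounded $C^2$ domain on whose boundary he is controllable, and the game ends when one of them leaves his domain. The known well-posedness theorem for this game requires the exit costs to be ordered so that neither player prefers to be the one who leaves. We remove this requirement, assuming Isaacs' condition and that the cost of a simultaneous exit lies between the other two exit costs. We introduce the tie set, a set of initial positions which depends only on the dynamics and the domains. Outside it, for all continuous costs, the game has a value, which is continuous and agrees with every viscosity solution of the Dirichlet problem. If one player can move in every direction, the tie set is null for all but countably many values of his speed. If both can, it is countably rectifiable of codimension one for almost every speed. If one player has driftless dynamics, linear in a control ranging over a ball, and his minimal exit time is regular on a large enough collar of the boundary, we locate the tie set by means of the locally minimal exit times of his opponent. For simple motions in two unit balls of $\mathbb R^n$, $n\ge2$, we determine it completely. It is one explicit hypersurface if the speeds differ. If they are equal it is the whole state space, and there are smooth costs for which the game has no value on an open set.

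## 1 Introduction

As a building block for games with thermostatic switching [3], Bagagiolo, Maggistro and Zoppello [2] introduced a zero-sum game in which each player can stop the play by leaving a domain of his own. The state $Z=(X,Y)$ obeys

$$
\dot X=f(X,\alpha),\quad X(0)=x\in\overline\Omega_X,\qquad\qquad \dot Y=g(Y,\beta),\quad Y(0)=y\in\overline\Omega_Y. \tag{1}
$$

Let $\tau_X,\tau_Y$ be the exit times from $\overline\Omega_X,\overline\Omega_Y$, and let $\tau$ be the smaller one. Player $X$ minimizes, and player $Y$ maximizes,

$$
J=\int_0^\tau e^{-\lambda t}\ell(Z,\alpha,\beta)\,dt+e^{-\lambda\tau}\psi(Z(\tau)).
$$

Here $\psi$ is $\psi_X$, $\psi_Y$ or $\psi_{XY}$ according as $\tau_X<\tau_Y$, $\tau_Y<\tau_X$ or $\tau_X=\tau_Y$. In [2] the lower and upper values are shown to be continuous, and are characterized by Dirichlet problems, provided that

$$
\psi_Y\le\psi_{XY}\le\psi_X\quad\text{on }\partial\Omega_X\times\partial\Omega_Y. \tag{2}
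$$

Condition (2) excludes races, in which each player wants to be the first to leave. It is observed in [2] that a race destroys continuity. For instance, if $\ell=\psi_X=0$ and $\psi_Y=1$, the values jump where the two minimal exit times agree. For general costs the situation is less clear, because a player who is ahead may postpone his exit, or choose a distant one, and must then defend his lead. One would like to know whether the game still has a value away from some barriers, whether the Isaacs equation still determines it, and where the barriers are.

We study these questions for bounded domains and under Isaacs' condition. Of (2) we keep only

$$
\min\{\psi_X,\psi_Y\}\le\psi_{XY}\le\max\{\psi_X,\psi_Y\}, \tag{3}
$$

which cannot be dropped (Remark 14). The *tie set* $\mathcal T$ consists of the interior positions at which comparison between semicontinuous sub- and supersolutions fails for at least one choice of the costs. At every other interior position, whatever the costs are, the value exists, is continuous, does not depend on $\psi_{XY}$, and agrees with every viscosity solution. We deal with three points:

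a) the size of $\mathcal T$ for generic speeds,

b) the location of $\mathcal T$ for given dynamics,

c) what happens at an exceptional speed.

*Point a): Sections 5 and 6.*

Replace $f$ by $\sigma f$, $\sigma>0$. If $X$ can move in every direction, then $\mathcal T$ is null and meagre for all but countably many $\sigma$. If $Y$ can too, then for almost every $\sigma$ it is countably rectifiable of codimension one (Theorem 7). Neither the exceptional speeds nor the exceptional positions depend on the costs.

For state-constrained games with continuous values see Bettiol-Cardaliaguet-Quincampoix [8] and Bettiol-Quincampoix-Vinter [9]. For discontinuous values, the usual approach is to single out one generalized solution, as in Subbotin [20], Bardi-Bottacin [4] and Plaskacz-Quincampoix [18]. Kolpakova [16] follows this approach for an exit-time game whose two terminal sets are a positive distance apart. In our game the terminal sets meet, and we ask when all the solutions coincide. The counting argument in Theorem 7 is the familiar one by which only countably many level sets of a function can fatten; see Barles-Soner-Souganidis [7] for the relation between fattening and uniqueness. A small gain in speed is converted into a margin of victory by Abel et al. [1], for a different escape game. What we need here is a comparison argument that carries a lead along the boundaries and into the corner $\partial\Omega_X\times\partial\Omega_Y$. It builds on the treatment of boundaries by Soner [19] and Barles-Perthame [6].

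*Point b): Section 7.*

Let $f(x,a)=F(x)a$ with $a$ in the unit ball, let $T(x)$ be the minimal exit time of $X$, and let $\Lambda(y)$ be the countable set of locally minimal exit times of $Y$. Suppose that $T$ is of class $C^{1,1}$ up to a level greater than the supremum of all the sets $\Lambda(y)$. Then $\mathcal T\subset\{T(x)\in\Lambda(y)\}$, and conversely every exit of $Y$ which is minimal among nearby trajectories contributes to $\mathcal T$ (Theorem 10). No genericity is involved.

*Point c): Section 8.*

For simple motions with speeds $\sigma$ and $1$ in two unit balls of $\mathbb R^n$, $n\ge2$, we obtain

$$
\mathcal T=\{1-|x|=\sigma(1-|y|)\}\ \text{ if }\sigma\ne1,\qquad\qquad \mathcal T=\Omega_X\times\Omega_Y\ \text{ if }\sigma=1 .
$$

For $\sigma=1$ the game can fail to have a value on an open set, with $\ell=0$ and smooth exit costs, and the failure survives small perturbations of the costs (Theorem 12). Thus exceptional speeds do occur. The closest examples we know are those of Bollobás-Leader-Walters [10], who found metric spaces, among them a square with the maximum norm, in which both the lion and the man win the game of exact capture. We borrow their device of reacting to the germ of the opponent's motion. For stopping games without controlled dynamics, Laraki-Solan [17] removed the order condition by randomization. Our strategies are pure, as in [2].

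## 2 The problem

The sets $\Omega_X\subset\mathbb R^n$ and $\Omega_Y\subset\mathbb R^m$ are open and bounded, with $C^2$ boundaries. We write $\Omega=\Omega_X\times\Omega_Y$ and $z=(x,y)$. The controls $\alpha,\beta$ are measurable, with values in compact subsets $A,B$ of Euclidean spaces. The maps $f,g$ are bounded, continuous, and $L$-Lipschitz in the state variable. We set $\tau_X=\inf\{t\ge0:X(t)\notin\overline\Omega_X\}$, and similarly for $\tau_Y$. No exit cost is paid if $\tau=+\infty$. The discounted running cost accumulated on $[0,t]$ is denoted by $J_t$.

A *cost* is a quadruple $(\lambda,\ell,\psi_X,\psi_Y)$, with $\lambda>0$, $\ell\in C(\overline\Omega\times A\times B)$ and $\psi_X,\psi_Y\in C(\overline\Omega)$, which satisfies Isaacs' condition

$$
H(z,p,q):=\min_{b\in B}\max_{a\in A}\{-f(x,a)\cdot p-g(y,b)\cdot q-\ell(z,a,b)\}=\max_{a\in A}\min_{b\in B}\{\cdots\}. \tag{4}
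$$

This holds if $\ell=\ell_1(z,a)+\ell_2(z,b)$, the case in which the constrained strategies of [2] are constructed. A *tie cost* is any function $\psi_{XY}$ on $\partial\Omega_X\times\partial\Omega_Y$ satisfying (3). We denote by $M$ a bound for the dynamics and for $|\ell|$, by $\|\cdot\|$ the supremum norm, and by $\omega$ a common modulus of continuity of $\ell,\psi_X,\psi_Y$.

Strategies are non-anticipating in the sense of Elliott-Kalton [12]: controls which agree a.e. on $[0,t]$ receive answers which agree a.e. on $[0,t]$. With $\gamma$ and $\xi$ ranging over the strategies of $X$ and of $Y$, the lower and upper values are

$$
\underline V(z)=\inf_\gamma\sup_\beta J(z,\gamma[\beta],\beta),\qquad \overline V(z)=\sup_\xi\inf_\alpha J(z,\alpha,\xi[\alpha]).
$$

The class of games is symmetric. Exchanging the players and changing the sign of $J$ turns $(\underline V,\overline V)$ into $(-\overline V,-\underline V)$.

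## 3 Controllability

Let $d_X$ be a $C^2$ function with bounded derivatives, positive exactly in $\Omega_X$, and equal to the signed distance near $\partial\Omega_X$. Put $\nu_X=Dd_X$, and define $d_Y,\nu_Y$ in the same way. The following hypothesis, taken from [2], is always in force.

*Assumption 1.* At each $x\in\partial\Omega_X$ the function $f(x,\cdot)\cdot\nu_X(x)$ takes both signs, and so does $g(y,\cdot)\cdot\nu_Y(y)$ at each $y\in\partial\Omega_Y$.

By compactness there is $c_0>0$ such that, near the respective boundaries,

$$
\max_a\,\pm f(x,a)\cdot\nu_X(x)\ge c_0,\qquad \max_b\,\pm g(y,b)\cdot\nu_Y(y)\ge c_0. \tag{5}
$$

The next two hypotheses are used in Section 6 and Section 7 respectively.

*Assumption 2.* For every $x\in\overline\Omega_X$, the origin is interior to the convex hull of $f(x,A)$.

In this case we take $c_0$ so small that all these convex hulls contain the ball of radius $c_0$ about the origin.

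*Assumption 3.* $A$ is a closed Euclidean unit ball and $f(x,a)=F(x)a$ for a matrix $F(x)$. There are $\rho>0$ and $T\in C^{1,1}(\overline\Omega_X)$, positive in $\Omega_X$ and zero on $\partial\Omega_X$, such that $\mathbf n:=F^\top DT$ satisfies $|\mathbf n|\le1$, with equality on $\{T\le\rho\}$.

Since $\frac d{dt}T(X)=\mathbf n(X)\cdot\alpha$, on $\{T\le\rho\}$ the function $T$ is the minimal exit time of $X$, and $-\mathbf n$ is the optimal feedback.

We shall use relaxed controls, that is, measurable functions whose values are probability measures on the control set. They form a compact metrizable space in the weak topology. Trajectories and integral costs depend continuously on them, and piecewise constant ordinary controls are dense (Warga [21]). The next lemma is a version of Soner's approximation of constrained trajectories [19].

**Lemma 1.** *Let the relaxed control $\beta$ keep the trajectory $Y$ from $y$ in $\overline\Omega_Y$ on $[0,t_1]$, and let $y_j\in\Omega_Y$ tend to $y$. Then there are piecewise constant controls $\beta_j\to\beta$ which, for large $j$, keep the trajectory from $y_j$ in $\Omega_Y$ on $[0,t_1]$.*

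*Proof.* Choose measurably a maximizer $b(t)$ of $g(Y(t),\cdot)\cdot\nu_Y(Y(t))$. For large $k$, (5) gives $g(Y,b)\cdot\nu_Y(Y)+kd_Y(Y)\ge c_0$ on $[0,t_1]$. Put $\theta(t)=(|y_j-y|^{1/2}+1/j)e^{kt}$, and let $Y_j$ start from $y_j$ with the control $(1-\theta)\beta+\theta\delta_{b(t)}$. By Gronwall's lemma,

$$
|Y_j-Y|\le|y_j-y|e^{Lt}+2M\theta/(k-L).
$$

Moreover, with $C$ independent of $k$ and $j$,

$$
\frac d{dt}\big[d_Y(Y_j)-(1-\theta)d_Y(Y)\big]\ge c_0\theta-C|Y_j-Y| .
$$

If first $k$ and then $j$ are large, the right side is nonnegative and the bracket is positive at $t=0$. Hence $d_Y(Y_j)>0$ on $[0,t_1]$. A sufficiently close piecewise constant control has the same property. ∎

## 4 The Isaacs equation and the tie set

Define $\psi^+$ and $\psi^-$ on $\partial\Omega$ as follows. Both equal $\psi_X$ on $\partial\Omega_X\times\Omega_Y$ and $\psi_Y$ on $\Omega_X\times\partial\Omega_Y$. On the corner, $\psi^+=\max\{\psi_X,\psi_Y\}$ and $\psi^-=\min\{\psi_X,\psi_Y\}$. Thus $\psi^+$ is upper and $\psi^-$ is lower semicontinuous. We consider, in the sense of Ishii [15], the problem

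$$
\lambda u+H(z,Du)=0\ \text{ in }\Omega,\qquad u=\psi_X\ \text{ on }\partial\Omega_X\times\Omega_Y,\qquad u=\psi_Y\ \text{ on }\Omega_X\times\partial\Omega_Y. \tag{6}
$$

**Definition 2.** A bounded upper semicontinuous function $u$ on $\overline\Omega$ is a *subsolution* if $\lambda u(z)+H(z,D\varphi(z))\le0$ whenever $\varphi\in C^1$, $u-\varphi$ has a local maximum at $z$ relative to $\overline\Omega$, and either $z\in\Omega$ or $u(z)>\psi^+(z)$. *Supersolutions* $v$ are defined symmetrically, with the condition $v(z)<\psi^-(z)$ at the boundary. A bounded function is a *solution* if its upper semicontinuous envelope is a subsolution and its lower semicontinuous envelope is a supersolution.

The following facts use only standard arguments, for which see also Bardi-Capuzzo Dolcetta [5].

**Proposition 3.** *There are a largest subsolution $V^+$ and a smallest supersolution $V^-$, and they depend continuously on the cost in the uniform norm. For every tie cost, $\underline V$ and $\overline V$ are solutions, and so lie between $V^-$ and $V^+$. Every subsolution $u$ and every supersolution $v$ satisfy*

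$$
u\le\psi^+\ \text{ on }\partial\Omega_X\times\overline\Omega_Y,\qquad v\ge\psi^-\ \text{ on }\overline\Omega_X\times\partial\Omega_Y. \tag{7}
$$

*Proof.* 1) The controls on $[0,t]$ determine whether $\tau<t$ and, if so, which exit cost is paid. Hence the dynamic programming principle holds in the form

$$
\underline V(z)=\inf_\gamma\sup_\beta\big\{J_{t\wedge\tau}+1_{\tau<t}\,e^{-\lambda\tau}\psi(Z(\tau))+1_{\tau\ge t}\,e^{-\lambda t}\underline V(Z(t))\big\}.
$$

Let $\varphi$ touch the upper envelope of $\underline V$ from above at $z$, where $z\in\Omega$ or $\varphi(z)>\psi^+(z)$. Extend $\ell$ continuously and let the trajectories run on after $\tau$. For small $t$ and starting points near $z$, the braces are at most $J_t+e^{-\lambda t}\varphi(Z(t))$. Therefore

$$
\varphi(z)\le\inf_\gamma\sup_\beta\{J_t+e^{-\lambda t}\varphi(Z(t))\}.
$$

The domains no longer appear, and $\lambda\varphi+H(z,D\varphi)\le0$ follows as in Evans-Souganidis [13]. The supersolution property and the case of $\overline V$ are treated alike, using (4).

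2) Testing with constants shows that every subsolution is at most $R=\max\{\|\ell\|/\lambda,\|\psi_X\|,\|\psi_Y\|\}$, and every supersolution is at least $-R$. By stability, the upper envelope of the supremum of all subsolutions is a subsolution. This gives $V^+$, and symmetrically $V^-$. By 1), $|V^\pm|\le R$. The function $V^+-\varepsilon$ is a subsolution for a second cost $(\lambda',\ell',\psi_X',\psi_Y')$ as soon as the exit costs differ by at most $\varepsilon$ and $\lambda'\varepsilon\ge\|\ell-\ell'\|+|\lambda-\lambda'|R$. Continuous dependence follows.

3) Suppose that $x_0\in\partial\Omega_X$ and $u(z_0)>\psi^+(z_0)$. Maximize $u-|z-z_0|^2/\varepsilon-kd_X(x)$ over $\overline\Omega$. At a maximum point, $u\ge u(z_0)$ and $|z-z_0|^2\le2\|u\|\varepsilon$. So, for a fixed small $\varepsilon$, the subsolution inequality applies for every $k>0$. By (5) it gives $kc_0\le C(\varepsilon)$, which is absurd. The proof for $v$ is symmetric. ∎

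**Definition 4.** The *tie set* $\mathcal T$ is the set of $z\in\Omega$ such that $V^+(z)>V^-(z)$ for some cost.

Let $z\in\Omega\setminus\mathcal T$. By Proposition 3, for every cost and tie cost, $\underline V(z)=\overline V(z)$ and this number does not depend on $\psi_{XY}$. Every solution of (6) takes this value at $z$ and is continuous there.

The costs form a separable metric space. By continuous dependence, it is enough in Definition 4 to use a countable dense family $\mathcal C$ of them. Since $V^+-V^-$ is upper semicontinuous, $\mathcal T$ is a countable union of compact sets. In particular it is meagre whenever it is null.

## 5 Comparison with a lead

In a race we cannot expect $u\le v$. We shall compare $u(x,y)$ with $v(x',y)$, where $x$ is slightly ahead of $x'$ on the way to the boundary.

In this section $u$ is a subsolution for the dynamics $(f_1,g)$ and $v$ is a supersolution for $(f_2,g)$. The cost and the control sets are the same, both systems satisfy Assumption 1, and the Hamiltonians are $H_1,H_2$. As in [6], we discard irrelevant boundary values by setting

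$$
\hat u(z)=\limsup_{\Omega_X\times\overline\Omega_Y\ni z'\to z}u(z'),\qquad \check v(z)=\liminf_{\overline\Omega_X\times\Omega_Y\ni z'\to z}v(z'),
$$

where $z'=z$ is allowed. Thus $\hat u\le u$, with equality if $x\in\Omega_X$, and $\check v\ge v$, with equality if $y\in\Omega_Y$. For $w=(x,x',y)\in Q:=\overline\Omega_X\times\overline\Omega_X\times\overline\Omega_Y$ and $\phi\in C^1(Q)$, put

$$
W(w)=\hat u(x,y)-\check v(x',y),
$$

$$
\mathcal L\phi=\max_{b,\,a'}\min_a\big\{f_1(x,a)\cdot D_x\phi+f_2(x',a')\cdot D_{x'}\phi+g(y,b)\cdot D_y\phi+\ell(x,y,a,b)-\ell(x',y,a',b)\big\}. \tag{8}
$$

We need a penalization adapted to the boundaries. Fix $K>4M/c_0$. For $d=d_X$ or $d=d_Y$, and $\nu=Dd$, define the $C^1$ function

$$
P_\varepsilon(\zeta,\zeta')=\frac{|\zeta-\zeta'|^2+N^2}{\varepsilon}+K\big(d(\zeta')-d(\zeta)\big),\qquad N=\Big(|\zeta-\zeta'|+K\big(d(\zeta')-d(\zeta)\big)\Big)^+ .
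$$

Since $N\le C|\zeta-\zeta'|$ and $\nu$ is Lipschitz,

$$
|DP_\varepsilon|\le C\Big(1+\frac{|\zeta-\zeta'|}\varepsilon\Big),\qquad |D_\zeta P_\varepsilon+D_{\zeta'}P_\varepsilon|\le C|\zeta-\zeta'|\Big(1+\frac{|\zeta-\zeta'|}\varepsilon\Big). \tag{9}
$$

Let $\zeta$ be a boundary point and let $\zeta'$ be in the closed domain. Then $N\ge|\zeta-\zeta'|$, so $D_\zeta P_\varepsilon$ differs from $-K(1+2N/\varepsilon)\nu(\zeta)$ by at most $4N/\varepsilon$. Let $h$ stand for $f_1$ or $g$, and let $k$ be a continuous function of the control $c$ with oscillation at most $2M$. By (5) and the inequality $Kc_0(1+2N/\varepsilon)>8MN/\varepsilon+2M$, every minimizer of $h(\zeta,c)\cdot D_\zeta P_\varepsilon+k(c)$ has $h\cdot\nu>0$. Hence

$$
\min_c\{h\cdot(D_\zeta P_\varepsilon-t\nu)+k\}\le\min_c\{h\cdot D_\zeta P_\varepsilon+k\}\qquad\text{for all }t\ge0. \tag{10}
$$

**Lemma 5.** *If $W-\phi$ has a local maximum on $Q$ at $w=(x,x',y)$, then one of the following holds:*

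*(a) $y\in\partial\Omega_Y$ and $\hat u(x,y)\le\psi_Y(x,y)$;*

*(b) $x'\in\partial\Omega_X$ and $\check v(x',y)\ge\psi_X(x',y)$;*

*(c) $\lambda W\le\mathcal L(\phi-t\,d_X(x))$ at $w$ for some $t\ge0$, with $t=0$ if $x\in\Omega_X$.*

*Proof.* We may assume that the maximum is strict. Suppose that (a) and (b) fail.

1) Maximize $\hat u(x,y)-\check v(x',y')-\phi(x,x',y)-P_\varepsilon(y',y)$ in a small closed neighbourhood of the given point. As $\varepsilon\to0$, the maximum points converge to the given point, the values of $\hat u$ and $\check v$ converge to their values there, and $|y-y'|^2/\varepsilon\to0$.

2) Fix a small $\varepsilon$ and a maximum point from 1). Subtract in addition the squared distance from that point and the term $\delta/d_X(x)+\delta/d_Y(y')$. The new maximum points have $x\in\Omega_X$ and $y'\in\Omega_Y$. By the definition of $\hat u$ and $\check v$, they converge to the old one as $\delta\to0$, together with the values of these two functions. Since (a) and (b) fail, both viscosity inequalities apply. With $t=\delta/d_X(x)^2$ and $s=\delta/d_Y(y')^2$, and up to errors which vanish with $\delta$, they read

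$$
\begin{aligned}
&\lambda\hat u(x,y)+H_1\big(x,y,\ D_x\phi-t\nu_X(x),\ D_y\phi+D_yP_\varepsilon\big)\le0,\\
&\lambda\check v(x',y')+H_2\big(x',y',\ -D_{x'}\phi,\ -D_{y'}P_\varepsilon+s\nu_Y(y')\big)\ge0 .
\end{aligned} \tag{11}
$$

Let $\delta\to0$. If the limit of $x$ is interior, then $t\to0$. Otherwise $t$ stays bounded, by (5) and the first inequality. The same holds for $y'$ and $s$. Hence (11) holds at the maximum point from 1) for some $t,s\ge0$, where $t=0$ unless $x\in\partial\Omega_X$ and $s=0$ unless $y'\in\partial\Omega_Y$. By (10), with $k(b)=\max_a\{f_2\cdot D_{x'}\phi-\ell\}$, we may take $s=0$ in all cases.

3) By (9), replacing $y'$ by $y$ and $-D_{y'}P_\varepsilon$ by $D_yP_\varepsilon$ changes $H_2$ by $o(1)$ as $\varepsilon\to0$. Now subtract the two inequalities, using in $H_2$ a control $b$ which attains the minimum in $H_1$. We get

$$
\lambda\big(\hat u(x,y)-\check v(x',y')\big)\le\mathcal L(\phi-td_X(x))+o(1).
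$$

If $t>0$, the right side is at most $C-c_0t$. So $t$ stays bounded as $\varepsilon\to0$, and (c) follows. ∎

The race takes place on the compact set

$$
\mathcal R=\{z\in\partial\Omega_X\times\partial\Omega_Y:\ \psi_X(z)\le\psi_Y(z)\}.
$$

Given $\kappa>0$, a *$\kappa$-cutoff* is a function $\chi\in C^1(\overline\Omega;[0,1])$ such that $\chi=1$ on $\mathcal R$ and $v>\psi_X-\kappa$ wherever $\chi>0$. By (7), $v\ge\psi_X$ on $\mathcal R$. Since $v$ is lower semicontinuous, $\kappa$-cutoffs exist, and one can be chosen to vanish at any prescribed point outside $\mathcal R$.

Let $T\in C^1(\overline\Omega_X)$ be positive in $\Omega_X$ and zero on the boundary. For $\theta>0$ and $\eta>0$, we express the lead of $x$ over $x'$ by the constraint $G\le0$, where

$$
G(w)=T(x)-\theta\,T(x')+\eta\,\chi(x',y). \tag{12}
$$

From now on $P_\varepsilon$ means $P_\varepsilon(x,x')$.

**Lemma 6.** *Let $\bar w=(\bar x,\bar x',\bar y)$ maximize $W-P_\varepsilon$ on $Q\cap\{G\le0\}$. Suppose that, in a neighbourhood of $\bar w$ in $Q$, we have $\mathcal LP_\varepsilon\le E$, and also $\mathcal L(P_\varepsilon+\mu G)\le E$ for all $\mu\ge0$ at the points where $G>0$. Then*

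$$
W(\bar w)\le\max\{E/\lambda,\ \kappa+\omega(|\bar x-\bar x'|)\}.
$$

*Proof.* If $(x',y)\in\mathcal R$, then $G\ge\eta$. Hence $(\bar x',\bar y)\notin\mathcal R$, and (7) gives

$$
\check v(\bar x',\bar y)\ge\psi_Y(\bar x',\bar y)\qquad\text{if }\bar y\in\partial\Omega_Y. \tag{13}
$$

Let $w_\delta$ maximize $W-P_\varepsilon-(G^+)^2/\delta-|w-\bar w|^2$ on $Q$. As $\delta\to0$ we have $w_\delta\to\bar w$, with convergence of the values of $\hat u$ and $\check v$. We apply Lemma 5 at $w_\delta$. Along a subsequence, one of three cases occurs.

1) Alternative (a) holds. It passes to the limit, and (13) gives $W(\bar w)\le\omega(|\bar x-\bar x'|)$.

2) Alternative (b) holds, or else $x_\delta\in\partial\Omega_X$ and $G(w_\delta)>0$. In the first event $\bar x'\in\partial\Omega_X$, and $G(\bar w)\le0$ forces $\bar x\in\partial\Omega_X$. In the second event $\chi(x'_\delta,y_\delta)>0$. So in both events

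$$
\bar x\in\partial\Omega_X,\qquad \check v(\bar x',\bar y)\ge\psi_X(\bar x',\bar y)-\kappa .
$$

By (7), $\hat u(\bar x,\bar y)\le\psi^+(\bar x,\bar y)$. This last number is $\psi_X(\bar x,\bar y)$, or possibly $\psi_Y(\bar x,\bar y)$ if $\bar y\in\partial\Omega_Y$. Using (13) for the latter possibility, we obtain $W(\bar w)\le\kappa+\omega(|\bar x-\bar x'|)$.

3) Alternative (c) holds, and either $x_\delta\in\Omega_X$ or $G(w_\delta)\le0$. If $x_\delta\in\Omega_X$, then $\lambda W\le\mathcal L(P_\varepsilon+\mu G)+o(1)$ with $\mu=2G^+(w_\delta)/\delta$. Otherwise, by (10),

$$
\lambda W\le\mathcal L(P_\varepsilon-td_X(x))+o(1)\le\mathcal LP_\varepsilon+o(1).
$$

Thus $\lambda W(\bar w)\le E$. ∎

We shall choose $\bar w$ in the following way. Let $G_{\varepsilon,\eta}$, for small $0<\eta\le\varepsilon$, be functions of the form (12) such that $\{G_{\varepsilon,\eta}\le0\}$ does not shrink when $\eta$ decreases or $\varepsilon$ increases. Suppose that each set $S_\varepsilon=\bigcup_\eta\{G_{\varepsilon,\eta}\le0\}$ contains points with $|x-x'|$ arbitrarily small. Then

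$$
\Theta_\varepsilon=\sup_{S_\varepsilon}(W-P_\varepsilon)
$$

decreases to a finite limit $\Theta$ as $\varepsilon\downarrow0$. Choose $\eta=\eta(\varepsilon)$ so that the maximum of $W-P_\varepsilon$ on $\{G_{\varepsilon,\eta}\le0\}$ is at least $\Theta_\varepsilon-\varepsilon$, and let it be attained at $w_\varepsilon$. At this point $(|x-x'|^2+N^2)/(2\varepsilon)\le\Theta_{2\varepsilon}-\Theta_\varepsilon+\varepsilon$. Therefore

$$
|x_\varepsilon-x'_\varepsilon|=o(\sqrt\varepsilon),\qquad W(w_\varepsilon)\to\Theta. \tag{14}
$$

## 6 Generic speeds

A subscript $\sigma>0$ refers to the game with dynamics $(\sigma f,g)$. Its Hamiltonian is $H_\sigma(z,p,q)=H(z,\sigma p,q)$. So condition (4), and with it the family $\mathcal C$, does not depend on $\sigma$.

**Theorem 7.** *Let Assumptions 1 and 2 hold.*

*i) For all but countably many $\sigma$, the set $\mathcal T_\sigma$ is Lebesgue null and meagre. Each $z\in\Omega$ belongs to $\mathcal T_\sigma$ for at most countably many $\sigma$.*

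*ii) For every $\sigma$, every cost and every tie cost, $\underline V_{s}$ and $\overline V_{s}$ converge pointwise in $\Omega$ to $V^+_\sigma$ as $s\uparrow\sigma$, and to $V^-_\sigma$ as $s\downarrow\sigma$.*

*iii) If $g$ also satisfies Assumption 2, then for almost every $\sigma$ the set $\mathcal T_\sigma$ is contained in the union of countably many Lipschitz hypersurfaces and an $\mathcal H^{n+m-1}$-null set.*

*Proof.* 1) The main step is the inequality

$$
V^+_{\sigma'}\le V^-_\sigma+\frac{2\|\ell\|}{\lambda}\log\frac{\sigma'}{\sigma}\quad\text{in }\Omega,\qquad\text{for }\sigma<\sigma'. \tag{15}
$$

We use Section 5 with $u=V^+_{\sigma'}$, $v=V^-_\sigma$, a $\kappa$-cutoff $\chi$, and

$$
G_{\varepsilon,\eta}=d_X(x)-(1+\sqrt\varepsilon)\,d_X(x')+\eta\chi(x',y).
$$

For $(x,y)\in\Omega$ the point $(x,x,y)$ belongs to every $S_\varepsilon$. Hence $u-v\le\Theta$ in $\Omega$.

By (14), $|x-x'|=o(\sqrt\varepsilon)$ on a small neighbourhood of $w_\varepsilon$. Let $C_1$ be a constant to be fixed. For small $\varepsilon$, Assumption 2 gives a probability measure $\pi$ on $A$ with

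$$
(\sigma'-\sigma)\int f(x,a)\,d\pi=-C_1\sqrt\varepsilon\,\nu_X(x).
$$

Given $a'$ and $b$, we bound the minimum in (8) by the mean with respect to $\frac\sigma{\sigma'}\delta_{a'}+(1-\frac\sigma{\sigma'})\pi$. The mean velocity of $x$ is then $\sigma f(x,a')-C_1\sqrt\varepsilon\,\nu_X(x)$, and the velocity of $x'$ is $\sigma f(x',a')$.

If $G>0$, then $\sqrt\varepsilon\,d_X(x')\le C|x-x'|+\varepsilon$. So $x$ is close to the boundary and $|\nu_X(x)|=1$. The derivative of $G$ along the velocities is then at most $(C-C_1)\sqrt\varepsilon$, with $C$ independent of $C_1$, and we take $C_1=C$. Whatever the sign of $G$, by (9) the derivative of $P_\varepsilon$ is at most $C'\sqrt\varepsilon(1+|x-x'|/\varepsilon)=o(1)$. The running costs contribute at most $2\|\ell\|(1-\sigma/\sigma')+o(1)$.

Lemma 6 and (14) now give $\Theta\le\max\{2\|\ell\|(1-\sigma/\sigma')/\lambda,\ \kappa\}$. Since $\kappa$ is arbitrary, (15) follows.

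2) Fix a cost and put $U^\pm_\sigma=V^\pm_\sigma-(2\|\ell\|/\lambda)\log\sigma$. By (15), for each rational $r$ the Borel sets

$$
\{z\in\Omega:\ U^-_\sigma(z)<r<U^+_\sigma(z)\},\qquad\sigma>0,
$$

are pairwise disjoint. A finite measure charges at most countably many of them. The set $\mathcal T_\sigma$ is their union over $r$ and over the costs in $\mathcal C$. Taking Lebesgue measure and Dirac measures, we obtain i).

3) By stability, the upper half-relaxed limit of $V^+_s$ as $s\to\sigma$ is a subsolution at speed $\sigma$. Hence $\limsup_{s\to\sigma}V^+_s\le V^+_\sigma$. By (15), $\liminf_{s\uparrow\sigma}V^-_s\ge V^+_\sigma$ in $\Omega$. This proves the first limit in ii), and the second is symmetric.

4) Suppose now that $g$ also satisfies Assumption 2. In the min-max formula (4), for each $b$ a maximizing $a$ has $-f\cdot p\ge c_0|p|-2\|\ell\|$. Likewise a minimizing $b$ has $g\cdot q\ge c_0|q|-2\|\ell\|$. Therefore, for $\mu\ge1$,

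$$
H(z,\mu p,q/\mu)\ge H(z,p,q)+(\mu-1)\big(c_0|p|+c_0|q|/\mu-4\|\ell\|\big). \tag{16}
$$

Fix a cost, a compact set $\mathcal K\subset\Omega$, a compact interval $I\subset(0,\infty)$, and $\vartheta\in C_c^\infty(\Omega)$ equal to $1$ on $\mathcal K$. Let $\sigma<\sigma'$ be close points of $I$, put $\mu=\sqrt{\sigma'/\sigma}$, and let $|\zeta|\le c_1(\sigma'-\sigma)$. Then $\Phi(z)=z+\vartheta(z)\zeta$ is a diffeomorphism of $\overline\Omega$, equal to the identity near the boundary. We claim that $U=\mu V^+_{\sigma'}\circ\Phi-\varepsilon$ is a subsolution at speed $\sigma$, if $c_1$ is small and

$$
\varepsilon=(\mu-1)R+\big(4\|\ell\|(\mu-1)+\omega(|\zeta|)\big)/\lambda,
$$

where $R$ is the bound for $|V^\pm|$ from Proposition 3.

Indeed, at a boundary point $U>\psi^+$ implies $V^+_{\sigma'}>\psi^+$. A test gradient $\mathbf p=(p,q)$ for $U$ at $z$ gives the test gradient $\mu^{-1}D\Phi(z)^{-\top}\mathbf p$ for $V^+_{\sigma'}$ at $\Phi(z)$. The corresponding value of $H_{\sigma'}$ is at least

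$$
H(z,\mu\sigma p,q/\mu)-C|\zeta||\mathbf p|-\omega(|\zeta|).
$$

For small $c_1$, the gain in (16) absorbs $C|\zeta||\mathbf p|$. This proves the claim, and so $U\le V^+_\sigma$.

Apply this between $\sigma'$ and $(\sigma+\sigma')/2$, and apply (15) between $(\sigma+\sigma')/2$ and $\sigma$. We find $c_2>0$ and a modulus $\omega_1$ such that, for close $\sigma<\sigma'$ in $I$,

$$
V^+_{\sigma'}(z')\le V^-_\sigma(z)+\omega_1(\sigma'-\sigma)\qquad\text{if }z\in\mathcal K,\ |z'-z|\le c_2(\sigma'-\sigma). \tag{17}
$$

5) Take rationals $r_1<r_2$, and divide $I$ into finitely many intervals $I'$ so short that (17) applies and $\omega_1(|I'|)<r_2-r_1$. By (17), any two points $(z,\sigma)$, $(z',\sigma')$ of

$$
\{(z,\sigma)\in\mathcal K\times I':\ V^-_\sigma(z)\le r_1,\ V^+_\sigma(z)\ge r_2\}
$$

satisfy $c_2|\sigma'-\sigma|\le|z'-z|$. So this set lies in the graph of a Lipschitz function on $\mathbb R^{n+m}$. Let the cost range over $\mathcal C$, and let $\mathcal K,I,r_1,r_2$ range over countable exhausting families. We obtain Lipschitz functions $s_1,s_2,\dots$ such that

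$$
\mathcal T_\sigma\subset\bigcup_j\{s_j=\sigma\}\qquad\text{for every }\sigma .
$$

Almost every level set of a real Lipschitz function on $\mathbb R^{n+m}$ is countably $\mathcal H^{n+m-1}$-rectifiable (Federer [14, 3.2.15]). This proves iii). ∎

**Remark 8.** Part ii) gives the extremal functions $V^\pm$ a meaning in terms of the game. Under Assumption 2, a position belongs to $\mathcal T_\sigma$ exactly when, for some cost, its values have a jump as the speed of $X$ crosses $\sigma$.

## 7 Locally minimal exit times

**Definition 9.** An *arrival* from $y\in\overline\Omega_Y$ is a pair $(\beta,t)$, with $\beta$ a relaxed control, whose trajectory from $y$ satisfies $Y([0,t])\subset\overline\Omega_Y$ and $Y(t)\in\partial\Omega_Y$.

It is *locally minimal* if it is not a limit of arrivals $(\beta_j,t_j)$ from $y$ with $t_j<t$. The set of the durations $t$ of locally minimal arrivals is denoted by $\Lambda(y)$.

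It is *strongly minimal* if $\beta$ is an ordinary control and, for some $r>0$, no arrival from $y$ of duration $t'\in(t-r,t)$ stays within distance $r$ of $Y$ on $[0,t']$.

Strongly minimal arrivals are locally minimal. The set $\Lambda(y)$ is countable, because each of its elements is the minimum of $t$ on some member of a countable base of the space of arrivals.

**Theorem 10.** *Let Assumptions 1 and 3 hold, and suppose that, for some $\rho_0<\rho$, we have $\Lambda(y)\subset[0,\rho_0]$ for all $y\in\overline\Omega_Y$.*

*i) $\mathcal T\subset\{(x,y)\in\Omega:\ T(x)\in\Lambda(y)\}$. In particular $\mathcal T$ is null and meagre.*

*ii) If $(x,y)\in\Omega$ and $T(x)$ is the duration of a strongly minimal arrival from $y$, then $(x,y)\in\mathcal T$.*

The idea of i) is to let $X$ run to the boundary as fast as possible, and to take an answer of $Y$ which is good when ties favour $Y$. If this answer ends in a tie, $Y$ can shorten it, since $T(x)\notin\Lambda(y)$. Now $Y$ uses the shortened path in the game where ties favour $X$. If $X$ stays close to his fastest path, $Y$ obtains almost the same payoff. If he does not, he has lost time, and any positive loss of time outweighs the tie rule.

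To carry this out for semicontinuous functions we use the weak monotonicity theorem of Clarke-Ledyaev-Stern-Wolenski [11, Chapter 4, Theorem 6.1]:

> Let $O\subset\mathbb R^d$ be open, let $\varphi$ be lower semicontinuous, and let $\mathcal F$ be a bounded upper semicontinuous multifunction with nonempty compact convex values. Suppose that $\min_{e\in\mathcal F(s)}e\cdot\zeta\le0$ for every $s\in O$ and every proximal subgradient $\zeta$ of $\varphi$ at $s$. Then from each point of $O$ there starts a solution of $\dot s\in\mathcal F(s)$ such that $\varphi(s(t))\le\varphi(s(0))$ as long as it stays in $O$.

**Proposition 11.** *Let Assumptions 1 and 3 hold. Let $u$ be a subsolution and $v$ a supersolution of (6), with $\hat u\le\check v$ wherever $T(x)\ge\rho$. Then $\hat u(z_0)\le\check v(z_0)$ at every $z_0=(x_0,y_0)\in\overline\Omega$ such that $T_0:=T(x_0)\in(0,\rho)$ and $T_0\notin\Lambda(y_0)$.*

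*Proof.* Fix $\kappa>0$.

1) *A lead can be kept.* We use Section 5 with $f_1=f_2=f$. Let $\chi$ be a $\kappa$-cutoff, let $C_1>0$ bound its derivative along all velocities, and put

$$
G_{\varepsilon,\eta}=T(x)-(1-C_1\eta)T(x')+\eta\chi(x',y).
$$

The set $S_\varepsilon$ contains all points with $T(x)<T(x')$. It also contains $(x,x,y)$ if $x\in\partial\Omega_X$ and $\chi(x,y)=0$.

We claim that $\Theta\le\kappa$. Otherwise, by (14) and semicontinuity, $\hat u>\check v$ at every limit point of $(x_\varepsilon,y_\varepsilon)$. So, for small $\varepsilon$, both $T(x)$ and $T(x')$ are less than $\rho$ near $w_\varepsilon$, and $\mathbf n(x),\mathbf n(x')$ are unit vectors there. Take a rotation $\mathsf R$ with $\mathsf R\mathbf n(x')=\mathbf n(x)$ and $|\mathsf R-\mathrm{Id}|\le C|x-x'|$. Given $a'$, choose in (8)

$$
a=(1-C_1\eta)\mathsf Ra'-C_1\eta\,\mathbf n(x)\in A .
$$

Then $\mathbf n(x)\cdot a-(1-C_1\eta)\,\mathbf n(x')\cdot a'=-C_1\eta$, so the derivative of $G$ is nonpositive. Moreover $|a-a'|\le C(|x-x'|+\varepsilon)$. By (9) and (14), the derivative of $P_\varepsilon$ and the difference of the running costs are $o(1)$. Lemma 6 gives $\Theta\le\kappa$, a contradiction.

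Now fix $\varepsilon$ with $\Theta_\varepsilon<2\kappa$. Since $W\le\Theta_\varepsilon+P_\varepsilon$ on $S_\varepsilon$, there is $r>0$ such that

$$
\hat u(x,y)\le\check v(x',y)+2\kappa\qquad\text{if }T(x)<T(x')\text{ and }|x-x'|\le r. \tag{18}
$$

Since the claim holds for every $\kappa$, and $\chi$ can vanish at any given point outside $\mathcal R$, we also have

$$
\hat u\le\check v\qquad\text{on }(\partial\Omega_X\times\overline\Omega_Y)\setminus\mathcal R. \tag{19}
$$

2) *The answer to the fastest exit.* Let $X^*$ be the trajectory from $x_0$ with the control $\alpha^*=-\mathbf n(X^*)$, so that $T(X^*(t))=T_0-t$ on $[0,T_0]$. In the variables $s=(t,z,j)$ define

$$
\mathcal F(s)=\operatorname{co}\big\{\big(1,\ f(x,\alpha^*(t)),\ g(y,b),\ e^{-\lambda t}\ell(z,\alpha^*(t),b)\big):\ b\in B\big\}.
$$

Here $\alpha^*$ and $\ell$ are extended continuously, and $t$ ranges over a bounded open interval containing $[0,T_0]$. Put $r_0=u(z_0)-\kappa$. Let $\Psi(s)=\max\{j+e^{-\lambda t}u(z),\,r_0\}$ for $z\in\overline\Omega$, and $\Psi=r_0$ elsewhere. Let $O$ be the complement of the closed set

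$$
\{z\in\partial\Omega,\ \ j+e^{-\lambda t}\psi^+(z)\ge r_0\}.
$$

Where $\Psi=r_0$, it is minimal, so any proximal supergradient is zero. At a point of $O$ where $\Psi>r_0$, either $z\in\Omega$ or $u(z)>\psi^+(z)$. A proximal supergradient there has the form $(-\lambda e^{-\lambda t}u,\ e^{-\lambda t}\mathbf p,\ 1)$, with $\mathbf p$ a test gradient for $u$. Its largest scalar product with $\mathcal F(s)$ is at least $-e^{-\lambda t}(\lambda u+H(z,\mathbf p))\ge0$.

So the quoted theorem applies to $-\Psi$. We start from $(0,z_0,0)$ and stop at the first time $t^*\ge0$ at which the solution is outside $O$ or $t=T_0$. This gives a relaxed control $\beta$ such that $Z=(X^*,Y)$ stays in $\overline\Omega$ and

$$
\hat u(z_0)\le J_t+e^{-\lambda t}\hat u(Z(t)),\qquad0\le t\le t^*. \tag{20}
$$

We have used that $\hat u=u$ at $Z(t)$ for $t<T_0$, and upper semicontinuity at $t=t^*$. There are two cases.

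*Case A: $t^*<T_0$, or $t^*=T_0$ and $Z(T_0)\in\mathcal R$.* Then $(\beta,t^*)$ is an arrival. Put $h(x)=\psi_Y(x,Y(t^*))$. There are arrivals $(\beta^i,\tau_i)\to(\beta,t^*)$ from $y_0$ with $\tau_i<T_0$. This is trivial if $t^*<T_0$, and it follows from $T_0\notin\Lambda(y_0)$ otherwise.

*Case B: $t^*=T_0$ and $Z(T_0)\notin\mathcal R$.* Put $h(x)=\check v(x,Y(t^*))$, and take $\beta^i=\beta$ and $\tau_i\uparrow T_0$ with $\tau_i<T_0$.

In both cases $h$ is lower semicontinuous and

$$
\hat u(z_0)-\kappa\le J_{t^*}+e^{-\lambda t^*}h(X^*(t^*)). \tag{21}
$$

If $t^*<T_0$, this is the definition of $O$. If $t^*=T_0$, it follows from (20), together with (7) in Case A and with (19) in Case B.

3) *The modified answer, played against $v$.* By Lemma 1 and a diagonal choice, there are points $z_i=(x_i,y_i)\in\Omega$ and piecewise constant controls $\beta_i$ such that

$$
z_i\to z_0,\qquad v(z_i)\to\check v(z_0),\qquad\beta_i\to\beta,\qquad T(x_i)>(T_0+\tau_i)/2,
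$$

and the trajectory $Y_i$ from $y_i$ stays in $\Omega_Y$ on $[0,\tau_i]$. In Case A we can make $Y_i(\tau_i)$ as close to $\partial\Omega_Y$ as we wish. By (7), lower semicontinuity and compactness, we may then also require

$$
v(x,Y_i(\tau_i))\ge\psi_Y(x,Y_i(\tau_i))-1/i\qquad\text{whenever }T(x)\ge(T_0-\tau_i)/2. \tag{22}
$$

Every trajectory from $x_i$ satisfies $T\ge(T_0-\tau_i)/2$ on $[0,\tau_i]$. So the state cannot leave $\Omega$ during that time. On each interval where $\beta_i$ is constant, apply the quoted theorem to $j+e^{-\lambda t}v(z)$, with $O=\{z\in\Omega\}$ and with the convex hull now taken over $a\in A$. Its hypothesis follows from the supersolution inequality. We obtain a relaxed control $\alpha_i$, with trajectory $X_i$ and running cost $J^i$, such that

$$
v(z_i)\ge J^i_t+e^{-\lambda t}v(X_i(t),Y_i(t)),\qquad0\le t\le\tau_i. \tag{23}
$$

4) *Conclusion.* The time lost by $X_i$ is the nondecreasing function

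$$
\Delta_i(t)=T(X_i(t))-T(x_i)+t=\int_0^t\!\!\int_A\big(1+\mathbf n(X_i)\cdot a\big)\,d\alpha_i\,ds .
$$

Fix $\delta\in(0,\rho-T_0)$. Let $t_i$ be the first time in $[0,\tau_i]$ at which $\Delta_i=\delta$, and let $t_i=\tau_i$ if there is none. For large $i$ we have $T(X_i)\le\rho$ on $[0,t_i]$. Since $|a+\mathbf n|^2\le2(1+\mathbf n\cdot a)$,

$$
\int_0^{t_i}\!\!\int_A|a+\mathbf n(X_i)|\,d\alpha_i\,ds\le\sqrt{2\rho\delta}.
$$

By Gronwall's lemma, both $\sup_{[0,t_i]}|X_i-X^*|$ and $\int_0^{t_i}\!\int_A|a-\alpha^*|\,d\alpha_i\,ds$ are at most $C\sqrt\delta+o(1)$. Along a subsequence, $t_i\to t\le t^*$ and $X_i(t_i)\to x'$, with $|x'-X^*(t)|\le C\sqrt\delta$. As $\beta_i\to\beta$ and $\ell$ is uniformly continuous, (23) gives

$$
\check v(z_0)\ge J_t+e^{-\lambda t}v_\infty-\omega_2(\delta),\qquad v_\infty=\liminf_i v(X_i(t_i),Y_i(t_i)),
$$

for a modulus $\omega_2$. Take $\delta$ so small that $C\sqrt\delta\le r$, and that $h\ge h(X^*(t^*))-\kappa$ within distance $C\sqrt\delta$ of $X^*(t^*)$. After passing to a further subsequence, there are two possibilities.

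If $\Delta_i(t_i)=\delta$ for all $i$, then $T(x')=T(X^*(t))+\delta$. By (18), $v_\infty\ge\check v(x',Y(t))\ge\hat u(Z(t))-2\kappa$, and we use (20).

If $t_i=\tau_i$ for all $i$, then $t=t^*$ and $v_\infty\ge h(x')$. This follows from (22) in Case A, and from the definition of $\check v$ in Case B. We then use (21).

Either way, $\check v(z_0)\ge\hat u(z_0)-2\kappa-\omega_2(\delta)$. Let $\delta\to0$ and then $\kappa\to0$. ∎

*Proof of Theorem 10.* i) Fix a cost, and put $u=V^+$, $v=V^-$ and $D=\hat u-\check v$. Let $\Gamma\ge0$ be the least nonnegative upper bound of $D$ on $\{T\ge\rho\}$. Since $v+\Gamma$ is a supersolution, Proposition 11 shows that $D\le\Gamma$ at all points with $x\in\Omega_X$ and $T(x)\notin\Lambda(y)$. It remains to prove that $\Gamma=0$.

Suppose that $\Gamma>0$. Then $D(\bar z)=\Gamma$ at some $\bar z$ with $T(\bar x)\ge\rho$. Since $D\le\Gamma$ on $\{T>\rho_0\}$, this is a local maximum of $D$. Put

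$$
\phi=|x-x'|^2/\varepsilon+|x-\bar x|^2+|y-\bar y|^2 .
$$

Then $W-\phi$ has local maximum points converging to $(\bar x,\bar x,\bar y)$, at which $W\to\Gamma$ and $|x-x'|^2/\varepsilon\to0$. In Lemma 5, alternative (b) is impossible because $\bar x\in\Omega_X$. Alternative (a) and (7) give $W\le\omega(|x-x'|)$. Alternative (c), with $a=a'$, gives $\lambda W\le o(1)$. This is a contradiction, and the inclusion is proved.

For each $y$, the section of $\mathcal T$ lies in countably many level sets of $T$ on which $DT\ne0$. So $\mathcal T$ is null by Fubini's theorem.

ii) Let $(\beta,T_0)$ be the given arrival. Extend its trajectory $\bar Y$ by constants outside $[0,T_0]$. Consider the cost

$$
\lambda=1,\quad\psi_X=0,\quad\psi_Y=1-K_1T(x),\quad\ell=K_2\big(1+\mathbf n(x)\cdot a\big)-K_1\big|y-\bar Y(T_0-T(x))\big| .
$$

First take $\psi_{XY}=0$, and let $X$ follow his fastest path and exit at time $T_0$. Then $J>0$ is possible only if $\tau_Y<T_0$ and

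$$
\int_0^{\tau_Y}|Y-\bar Y|\,dt+T_0-\tau_Y<1/K_1 .
$$

Trajectories are uniformly Lipschitz, so strong minimality excludes this for large $K_1$. Hence $V^-\le0$ at the given point.

Next take $\psi_{XY}=1$, and let $Y$ follow $\bar Y$ and exit at time $T_0$. Then $\tau_X\ge T_0$. The function $\Delta(t)=T(X(t))-T_0+t$ is nondecreasing and $\Delta(0)=0$. Hence

$$
J\ge K_2e^{-T_0}\Delta(T_0)-K_1MT_0\Delta(T_0)+e^{-T_0}\big(1-K_1\Delta(T_0)\big)\ge e^{-T_0}
$$

for large $K_2$. So $V^+>0$ at the given point. ∎

## 8 The game in two balls

**Theorem 12.** *Let $n=m\ge2$, let $\Omega_X$ and $\Omega_Y$ be the open unit ball, let $A$ and $B$ be the closed unit ball, and let $f=\sigma a$ and $g=b$.*

*i) If $\sigma\ne1$, then $\mathcal T=\{(x,y)\in\Omega:\ 1-|x|=\sigma(1-|y|)\}$.*

*ii) If $\sigma=1$, then $\mathcal T=\Omega$. Moreover, let $(\bar x,\bar y)\in\Omega$ with $|\bar x|\ne|\bar y|$. There are smooth $\psi_X,\psi_Y$, bounded by $1$, such that for $\ell=0$, $\lambda=1/10$ and $\psi_{XY}=(\psi_X+\psi_Y)/2$ one has*

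$$
\overline V-\underline V\ge 3/10\qquad\text{in a neighbourhood of }(\bar x,\bar y).
$$

*Proof.* i) By exchanging the players and rescaling time, we may assume that $\sigma<1$. Assumption 3 holds with any $\rho\in(1,1/\sigma)$, where $T$ is $(1-|x|)/\sigma$ flattened near the origin. A shortest segment from $y$ to the sphere is strongly minimal. By Theorem 10, it is therefore enough to prove that $\Lambda(y)\subset\{1-|y|\}$.

Let $(\beta,t)$ be a locally minimal arrival with $t>0$, and put $e=Y(t)$. Suppose that $|e-y|<t$. For $\theta\in(0,1)$, put $s=(1-\theta)t+\theta|e-y|<t$. The path

$$
r\mapsto(1-\theta)Y(rt/s)+\theta\big(y+(e-y)r/s\big),\qquad0\le r\le s,
$$

stays in the closed ball and ends at $e$. It is generated by the relaxed control which gives weight $(1-\theta)t/s$ to $\beta(rt/s)$ and the remaining weight, if any, to $(e-y)/|e-y|$. Continue this control by $\beta$ after time $s$. As $\theta\to0$ these arrivals converge to $(\beta,t)$, a contradiction.

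So $|e-y|=t$, and $\beta$ is the constant control $(e-y)/t$ on $[0,t]$. Then $e$ is a local minimum of $|\cdot-y|$ on the sphere. Since $n\ge2$, it is a global minimum, and $t=1-|y|$.

ii) If $|x|=|y|$, take $\ell=\psi_X=0$ and $\psi_Y=1$. Straight exits show that $\underline V(x,y)=0$ when $\psi_{XY}=0$, and that $\overline V(x,y)\ge e^{-\lambda}$ when $\psi_{XY}=1$. So these points are in $\mathcal T$. It remains to prove the last assertion, and by symmetry we may assume that $|\bar x|<|\bar y|$.

1) *The costs.* For $|x|<|y|$, the hyperplane which bisects $x$ and $y$ is $\{\zeta\cdot e=h\}$, where

$$
e=\frac{y-x}{|y-x|},\qquad h=\frac{|y|^2-|x|^2}{2|y-x|}\in(0,1).
$$

Let $\bar e,\bar h$ correspond to $(\bar x,\bar y)$. Put $h_0=\bar h/3$ and $r=\frac12\min\{h_0,1-|\bar y|\}$. Let $U$ be a neighbourhood of $(\bar x,\bar y)$ on which $|e-\bar e|+|h-\bar h|\le h_0$ and $1-|y|\ge r$. Choose smooth functions with values in $[0,1]$ such that

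$$
\psi_X=\begin{cases}0&\text{if }x=y,\\1&\text{if }|x-y|\ge r,\end{cases}\qquad\qquad
\psi_Y=\begin{cases}1&\text{if }y\cdot\bar e\le h_0,\\0&\text{if }y\cdot\bar e\ge2h_0.\end{cases}
$$

Fix $(x,y)\in U$.

2) *The lower value.* Player $X$ moves as the mirror image of $Y$ in the bisecting hyperplane until $Y$ reaches it. At that moment the players meet, and from then on $X$ copies the control of $Y$. This strategy is non-anticipating. Before the meeting,

$$
|X|^2=|Y|^2-4h(Y\cdot e-h)<|Y|^2 .
$$

So if $Y$ exits before the meeting, $Y$ exits alone, at a point where $Y\cdot\bar e\ge2h_0$. The payoff is then $0$. Otherwise the players exit together at the same point, or never exit, and the payoff is at most $1/2$. Hence $\underline V(x,y)\le1/2$.

3) *The upper value.* For every unit vector $p$ there is a unit vector $q(p)$ with

$$
q(p)\cdot\bar e\le h_0,\qquad q(p)\cdot p\le-h_0 .
$$

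Indeed, a line through $-h_0p$ orthogonal to $\bar e$ meets the sphere in two points, and one of them will do.

Player $Y$ runs straight to the centre, arriving at time $t_0=|y|$, and then uses the constant control $q(p)$. The vector $p$ is chosen as follows.

- If $X(t_0)\ne0$, then $p=X(t_0)/|X(t_0)|$.
- If $X(t_0)=0$ and $\alpha$ is a.e. equal to a constant unit vector on some interval $(t_0,t_0+\varepsilon)$, then $p$ is that vector.
- In all other cases $p=\bar e$.

Two controls which agree on $[0,t]$, with $t>t_0$, give the same $p$. So this is a non-anticipating strategy. The second rule is the device of [10].

We have $\tau_Y=t_0+1\le2$, and $\psi_Y=1$ at the exit point of $Y$. We claim that $|X-Y|\ge r$ whenever $X$ is on the sphere at a time $t\le t_0+1$. For $t\le t_0$ this follows from $1-|y|\ge r$. Let $t=t_0+s$ with $0<s\le1$. If $X(t_0)\ne0$, then $|X(t)|=1$ and $|X(t)-X(t_0)|\le1$ give $X(t)\cdot p>0$. If $X(t_0)=0$, then $s=1$ and $\alpha=X(t)$ a.e. on $(t_0,t)$, so $p=X(t)$. In both cases

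$$
|X(t)-s\,q(p)|\ge\max\{1-s,\ sh_0\}\ge h_0/2\ge r .
$$

Thus the game ends by time $2$, and the exit cost equals $1$ whoever leaves. Hence $\overline V(x,y)\ge e^{-1/5}>4/5$. ∎

**Remark 13.** The payoff depends continuously on the costs, uniformly in the controls. So a positive gap persists on $U$ under all small uniform perturbations of the costs. It also persists if both players must use strategies with a delay. Such a strategy can be played against any non-anticipating one, so with a delay $X$ cannot guarantee less than $\overline V$, and $Y$ cannot guarantee more than $\underline V$.

In the same example, step 2) gives $\underline V=0$ on $U$ if $\psi_{XY}=\psi_X$. If $\psi_{XY}=\psi_Y$, then $\underline V\ge e^{-1/5}$ on $U$, because $Y$ no longer needs to avoid a tie and can omit the second rule in step 3). So the tie cost changes the lower value on an open set, and (6) has solutions which differ throughout that set. Under (2), by contrast, the tie cost plays no role [2].

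**Remark 14.** Without (3), the value can fail to exist on an open set at every speed. In the two balls, take $\lambda=1$, $\ell=-1$, $\psi_X=\psi_Y=0$ and $\psi_{XY}=-1$, and let $1-|x|<\sigma(1-|y|)$. Player $X$ can reach his sphere first, wait there, and exit at the instant $\tau_Y$. This gives $\underline V=-1$. Player $Y$ can reach the sphere at time $t_1=1-|y|$ and exit unless $\tau_X\le t_1$. This gives $\overline V\ge-1+e^{-t_1}$.
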